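# How many fresh atoms does a nominal equality need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proof in nominal algebra may assume that some new atoms are fresh for its unknowns. We ask how many are needed. For equalities between λ-terms in the closed nominal theory of βη-conversion, one atom always suffices. Without it, closed rewriting in a fixed freshness context is incomplete, but two derivable axioms restore completeness. For first-order logic, written with connectives, quantifiers, equality and explicit substitution, the number has no computable bound. This holds for every finite sound set of axioms that refutes all unsatisfiable sentences.

## 1 Introduction

Arguments about binders often begin by choosing a variable that occurs nowhere else. With nominal terms [UPG04] this step needs justification. An unknown $X$ stands for an arbitrary term, so an atom $a$ is known to be fresh for it only if the context contains the assumption $a\#X$. Nominal algebra [GM09] has a rule that introduces such assumptions for new atoms. Nominal rewriting [FG07] works in a fixed context.

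Fernández and Gabbay [FG10] compare the two. Their quasi-completeness theorem turns an equality into a chain of rewrites, once the context has been extended by some set $\Gamma$ of assumptions about new atoms. For *closed* axioms they go on to argue that closed rewriting needs no such extension. Their abstract names two applications, the λ-calculus and first-order logic.

We ask how large $\Gamma$ has to be, and call the least possible number of atoms the *cost* of the equality. Consider the theory $\beta\eta$ of [FG10], with the misprints in its first axiom corrected. We write $\lambda a.t$ for $\mathsf{lam}([a]t)$ and $tu$ for $\mathsf{app}(t,u)$.

$$
\begin{array}{lrl}
(\beta_{\mathtt{app}}) & \vdash & (\lambda a.XX')Y=((\lambda a.X)Y)((\lambda a.X')Y)\\
(\beta_{\mathtt{var}}) & \vdash & (\lambda a.a)X=X\\
(\beta_{\epsilon}) & a\#Y\vdash & (\lambda a.Y)X=Y\\
(\beta_{\mathtt{lam}}) & b\#Y\vdash & (\lambda a.\lambda b.X)Y=\lambda b.((\lambda a.X)Y)\\
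(\eta) & a\#X\vdash & \lambda a.Xa=X
\end{array}
$$

These axioms are closed. Yet the obvious proof of $(\lambda a.\lambda b.a)YZ=Y$ passes through $(\lambda c.Y)Z$, and the assumption $c\#Y$ has to survive from one step to the next. Longer reductions can carry $Y$ under arbitrarily many binders, so one might expect the cost to be unbounded.

The closest earlier work concerns provability with finitely many variables. Monk [Mon69] used colourings without monochromatic triangles to show that representable cylindric algebras are not finitely axiomatisable. Hirsch, Hodkinson and Maddux [HHM02] give, for each $n\ge4$, a valid three-variable sentence whose proofs need $n$ variables; Gordeev [Gor] gives equality-free examples. Hirsch and Sayed Ahmed [HS14] show that each spare dimension adds strength in infinite-dimensional cylindric and quasi-polyadic algebras too. This is the algebraic counterpart of unbounded cost. These theorems establish strict hierarchies. Our concern is how fast the requirement grows with the size of the statement.

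We prove the following.

- Every equality between λ-terms in $\beta\eta$ has cost at most one. After adding the defining equations of the combinators $\mathbf K$ and $\mathbf S$, the cost is zero and closed rewriting is complete for these equalities (Theorem 4.8).
- The equality $(\lambda a.\lambda b.a)YZ=Y$ has cost exactly one, and closed rewriting with $\beta\eta$ does not prove it (Theorem 4.9). So the completeness theorem of [FG10] fails for nominal algebra as defined in [GM09]; Remark 3.5 locates the discrepancy. Both λ-calculus results hold for every consistent extension of $\beta\eta$ by equations between combinators.
- For every finite sound theory of first-order logic in the signature of Section 5 that refutes all unsatisfiable sentences, the worst-case cost eventually exceeds every computable function of the size of the equality (Theorem 5.9). The same proof shows that the number of variables needed in an ordinary Hilbert-style proof has no computable bound (Corollary 5.11).

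Section 2 recalls nominal syntax, and Section 3 defines cost and relates it to closed rewriting. Sections 4 and 5 treat the λ-calculus and first-order logic, and can be read independently. Section 6 concludes.

## 2 Syntax and α-equivalence

**Definition 2.1.** Fix countably infinite sets of **atoms** $a,b,\dots$ and **unknowns** $X,Y,\dots$, and a finite signature of term-formers. Let $\pi$ range over permutations that move finitely many atoms. **Terms** are given by
$$t::=a\mid\pi\cdot X\mid[a]t\mid\mathsf f(t_1,\dots,t_n).$$
A permutation acts on all the atoms of a term, with $\pi\cdot(\pi'\cdot X)\equiv(\pi\circ\pi')\cdot X$. A substitution $\theta$ replaces $\pi\cdot X$ by $\pi\cdot\theta(X)$ and does not avoid capture. A term is **ground** if it has no unknowns. A **position** $C$ is a term with one hole. The atoms of a term include the abstracted ones and those moved by its permutations.

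**Definition 2.2.** A **context** $\Delta$ is a finite set of assumptions $a\#X$. We have $\Delta\vdash a\#t$ when, outside the scope of abstractions $[a]$, the term $t$ has no subterm $a$, and each subterm $\pi\cdot X$ satisfies $\pi^{-1}(a)\#X\in\Delta$.

The relation $\Delta\vdash s\approx_\alpha t$ is generated by $a\approx_\alpha a$, the congruence rules, and two further rules:

- $\pi\cdot X\approx_\alpha\pi'\cdot X$, if $a\#X\in\Delta$ whenever $\pi(a)\ne\pi'(a)$;
- $[a]t\approx_\alpha[b]u$ for $a\neq b$, if $b\#t$ and $(b\ a)\cdot t\approx_\alpha u$.

We use the following standard facts freely; see [UPG04, FG07] and [FG10, Section 2].

**Lemma 2.3.**

1. $\approx_\alpha$ is an equivalence relation and preserves freshness. Both relations are invariant under the permutation action.
2. If every atom moved by $\pi$ is fresh for $t$, then $\pi\cdot t\approx_\alpha t$.
3. (Weakening) If $\Delta'\vdash\Delta\theta$, then $\theta$ sends judgements derivable in $\Delta$ to judgements derivable in $\Delta'$.
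4. (Strengthening) If $\Delta,a\#X\vdash s\approx_\alpha t$ and $a$ does not occur in $s$ or $t$, then $\Delta\vdash s\approx_\alpha t$.

## 3 Nominal algebra, rewriting and cost

**Definition 3.1.** A **theory** $\mathsf T$ is a set of axioms $\nabla\vdash l=r$. There is a **step** between $s$ and $t$ in $\Delta$ if, for some axiom and some $C$, $\pi$ and $\theta$,
$$\Delta\vdash\bigl(\nabla\theta,\quad s\approx_\alpha C[\pi\cdot(l\theta)],\quad C[\pi\cdot(r\theta)]\approx_\alpha t\bigr).$$
**Conversion** $\Delta\vdash_{\mathsf T}s\leftrightarrow t$ is the equivalence relation generated by steps and α-equivalence in $\Delta$.

A context $\Gamma$ is **fresh** for $\Delta,s,t$ if none of its atoms occurs in them. We write $\Delta\vdash_{\mathsf T}s=t$, and call the equality **derivable**, if $\Delta,\Gamma\vdash_{\mathsf T}s\leftrightarrow t$ for some fresh $\Gamma$.

Conversion is the equivalence generated by nominal rewriting. Derivability is that of nominal algebra [GM09], with all uses of its rule $(\mathbf{fr})$ moved to the root of the derivation as described in [FG10, Remark 3.7].

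**Definition 3.2.** For a derivable equality $J$, let $\mathrm{cost}_{\mathsf T}(J)$ be the least number of atoms in such a $\Gamma$. Let $F_{\mathsf T}(n)$ be the largest cost of a derivable equality with at most $n$ symbols, or $0$ if there is none.

Here permutations are written as lists of swappings. Up to renaming there are finitely many equalities of each size, so $F_{\mathsf T}(n)$ is finite. The next result shows that two finite axiomatisations of the same equalities give costs that differ by a bounded amount.

**Proposition 3.3.** *If every axiom of $\mathsf T$ has cost at most $d$ in $\mathsf T'$, then $\mathrm{cost}_{\mathsf T'}(J)\le\mathrm{cost}_{\mathsf T}(J)+d$ for every $J$ derivable in $\mathsf T$.*

*Proof.* Take a $\mathsf T$-conversion for $J$ and choose $d$ atoms that occur nowhere in it or in the data of its steps. By renaming, each axiom used has a $\mathsf T'$-conversion $\nabla,\Gamma_0\vdash l\leftrightarrow r$ with the atoms of $\Gamma_0$ among these $d$. Declare the $d$ atoms fresh for all the unknowns involved. Then $\Gamma_0\theta$ holds for the substitution $\theta$ of each step. Applying $\theta$, $\pi$ and $C$ to the conversion from $l$ to $r$ therefore replaces that step by a $\mathsf T'$-conversion. ∎

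### 3.1 Comparison with the literature

A *freshened variant* of an axiom renames its atoms and unknowns injectively to new ones. An axiom $\nabla\vdash l=r$ is **closed** if it is matched by a freshened variant $\nabla'\vdash l'=r'$. This means that, for some $\theta$, the judgements $\nabla'\theta$, $l'\theta\approx_\alpha l$ and $r'\theta\approx_\alpha r$ follow from $\nabla$ together with the freshness of the new atoms for the old unknowns.

A **closed rewriting** step from $s$ to $t$ in $\Delta$ uses a variant freshened away from $\Delta,s,t$. It uses no permutation $\pi$, and it assumes the new atoms fresh for the duration of that step [FG10, Definitions 5.5 and 5.7]. **Closed conversion** is the equivalence generated by these steps and $\approx_\alpha$.

Say that there is a **local step** between $s$ and $t$ in $\Delta$ if there is a step between them in $\Delta,\Gamma$, for some $\Gamma$ fresh for $\Delta,s,t$.

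**Lemma 3.4.** *Suppose the axioms of $\mathsf T$ are closed.*

1. *Conversion in $\Delta$ implies closed conversion in $\Delta$.*
2. *Every closed rewriting step is a local step.*
3. *Suppose each axiom has at most $d$ atoms. If $s$ and $t$ are related by closed conversion in $\Delta,\Gamma$, where $\Gamma$ is fresh and has $k$ atoms, then $\Delta\vdash s=t$ has cost at most $k+d$.*

*Proof.* Parts 1 and 2 are Propositions 5.15 and 5.17 of [FG10]. In the proof of the latter, the extra atoms are those of the freshened variant. For part 3, draw all the variants from one set of $d$ atoms occurring nowhere in the conversion. ∎

**Remark 3.5.** Definition 3.4 of [FG10] generates equality from local steps, and so does the more recent [FNS25, Section 2.3]. Remark 3.7 of [FG10] identifies this relation with derivability in nominal algebra. Theorem 4.9 below shows that they differ, even for $\beta\eta$. Hence the completeness of closed rewriting [FG10, Theorem 5.19] does not extend to the equality of [GM09]. The strengthening result used in its proof removes $\Gamma$ from a step whose two ends avoid the atoms of $\Gamma$. The intermediate terms of a conversion need not avoid them.

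## 4 The λ-calculus needs exactly one fresh atom

**Definition 4.1.** **λ-terms** are given by $t::=a\mid\pi\cdot X\mid tt\mid\lambda a.t$. We identify ground λ-terms with ordinary ones, and call those without free atoms **combinators**. Let $\mathbf K=\lambda a.\lambda b.a$ and $\mathbf S=\lambda a.\lambda b.\lambda c.ac(bc)$.

Fix a set $E$ of equations between combinators, possibly empty. Write $=_E$ for ordinary βη-conversion extended by $E$. Let $\beta\eta_E$ be the theory $\beta\eta\cup E$, and let $\beta\eta_E^+$ have in addition the axioms
$$\vdash\mathbf KXY=X,\qquad\vdash\mathbf SXYZ=XZ(YZ).$$

Both theories are closed. As in [FG10] the syntax is unsorted, so a conversion may pass through terms such as $\mathsf{lam}(X)$ that are not λ-terms. The proofs allow for this.

### 4.1 Polynomials and blocks

**Lemma 4.2.** *If $M$ and $N$ are ground λ-terms and $M=_EN$, then $M\leftrightarrow N$ in $\beta\eta_E$, in any context.*

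*Proof.* The bound atoms of a ground term can be renamed at will. So the four β-axioms give $(\lambda a.M)N\leftrightarrow M[N/a]$, by induction on the size of $M$. The equations $\eta$ and $E$ are axioms. ∎

Fix $\Delta$ and λ-terms $s,t$. Let $V$ and $\mathcal X$ be the sets of atoms and unknowns occurring in them, and choose $c\notin V$. In this subsection $\leftrightarrow$ refers to either of two settings:

- **(A)** the theory $\beta\eta_E$, in the context $\Delta\cup\{c\#X\mid X\in\mathcal X\}$;
- **(B)** the theory $\beta\eta_E^+$, in the context $\Delta$.

A λ-term is **admissible** if its unknowns are in $\mathcal X$ and its atoms, apart from those inside combinators, are in $V$. In setting (A), $c$ is fresh for every admissible term.

A **polynomial** $p(x_1,\dots,x_n)$ is built by application from combinators and the variables $x_i$. Equations between polynomials in one variable need no fresh atom. We reduce to that case by forming a tuple, much as pairing is used to save variables in [TG87].

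**Lemma 4.3.** *If $p(\bar x)=_Eq(\bar x)$ and $u_1,\dots,u_n$ are admissible, then $p(\bar u)\leftrightarrow q(\bar u)$.*

*Proof.* Suppose first that there is one variable, and let $w$ be any λ-term. Induction on $p$ gives $(\lambda x.p(x))w\leftrightarrow p(w)$, using $(\beta_{\mathtt{app}})$, $(\beta_{\mathtt{var}})$ and, for combinators, $(\beta_\epsilon)$. None of these places a condition on $w$. Lemma 4.2 gives $\lambda x.p\leftrightarrow\lambda x.q$, so $p(w)\leftrightarrow q(w)$.

In general it is enough to find a λ-term $w$ and combinators $e_i$ with $we_i\leftrightarrow u_i$. We then apply the first case to $p(xe_1,\dots,xe_n)$ and $q(xe_1,\dots,xe_n)$.

In setting (A), take $w\equiv\lambda c.cu_1\cdots u_n$ and $e_i\equiv\lambda x_1\cdots\lambda x_n.x_i$. Since $c\#u_j$ for all $j$,
$$we_i\leftrightarrow e_iu_1\cdots u_n\leftrightarrow(\lambda x.\lambda c\cdots\lambda c.x)u_i\cdots u_n\leftrightarrow(\lambda c\cdots\lambda c.u_i)u_{i+1}\cdots u_n\leftrightarrow u_i.$$
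Here the $n-i$ vacuous binders after $x_i$ have all been renamed to $c$, so $(\beta_{\mathtt{lam}})$ asks only for $c\#u_i$.

In setting (B), use combinatory completeness [Bar84, Chapter 7]. It gives applicative combinations $G$ and $e_i$ of $\mathbf S$ and $\mathbf K$ for which the two added axioms alone prove $G\bar u\,z=z\bar u$ and $e_i\bar u=u_i$. Take $w\equiv G\bar u$. ∎

**Lemma 4.4.** *Let $u,v$ be admissible, let $a,b\in V$ be distinct, and let $\mathbf F=\lambda f.\lambda x.\lambda y.fyx$. Then:*

1. *$\lambda a.u\leftrightarrow\mathbf Ku$ if $a\#u$;*
2. *$\lambda a.uv\leftrightarrow\mathbf S(\lambda a.u)(\lambda a.v)$;*
3. *$\lambda a.\lambda b.u\leftrightarrow\mathbf F(\lambda b.\lambda a.u)$.*

*Proof.* For part 1, Lemma 4.3 and $(\eta)$ give $\lambda a.u\leftrightarrow\lambda a.\mathbf Kua\leftrightarrow\mathbf Ku$.

For part 2, use $(\eta)$, $(\beta_{\mathtt{app}})$, Lemma 4.3 and $(\eta)$ in turn:
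$$\lambda a.uv\leftrightarrow\lambda a.(\lambda a.uv)a\leftrightarrow\lambda a.((\lambda a.u)a)((\lambda a.v)a)\leftrightarrow\lambda a.\mathbf S(\lambda a.u)(\lambda a.v)a\leftrightarrow\mathbf S(\lambda a.u)(\lambda a.v).$$

For part 3, put $w\equiv\lambda b.\lambda a.u$. Both $a$ and $b$ are fresh for $w$, so $\mathbf Fw\leftrightarrow\lambda a.\lambda b.\mathbf Fwab\leftrightarrow\lambda a.\lambda b.wba$. The β-axioms give
$$wba\leftrightarrow(\lambda a.(\lambda b.u)b)a\leftrightarrow((\lambda a.\lambda b.u)a)((\lambda a.b)a)\leftrightarrow(\lambda a.\lambda b.u)ab.$$
Two uses of $(\eta)$ finish the proof. ∎

**Definition 4.5.** Fix a linear order on atoms. A **block** is a term $\pi\cdot(\lambda a_1\cdots\lambda a_n.X)$ with all its atoms in $V$, where $n\ge0$, $X\in\mathcal X$, the $a_i$ are distinct, and $a_i\#X\notin\Delta$. It is **ordered** if $a_1<\dots<a_n$.

**Lemma 4.6.** *Each of $s$ and $t$ converts to a term $p(\bar w)$, where $p$ is a polynomial and each $w_i$ is an atom in $V$ or an ordered block.*

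*Proof.* If $w$ is a block and $a\in V$ is not fresh for it, then $\lambda a.w$ is a block. So induction on $p$, with parts 1 and 2 of Lemma 4.4, gives the following for any list $\bar w$ of atoms and blocks:

> $(*)$ $\lambda a.p(\bar w)$ converts to a polynomial in those $w_i$ for which $a$ is fresh, and in $\lambda a.w_i$ for the remaining blocks $w_i$.

The case $w_i\equiv a$ yields the combinator $\lambda a.a$. Induction on terms now proves the lemma with blocks that may be unordered.

Part 3 of Lemma 4.4 converts a block $\lambda\bar d.\lambda a.\lambda b.u$ to $\lambda\bar d.\mathbf F(\lambda b.\lambda a.u)$. Repeated use of $(*)$ converts this to a polynomial in the single block $\lambda\bar d.\lambda b.\lambda a.u$. So we can sort the binders of each block by adjacent transpositions. ∎

### 4.2 Translation to ordinary λ-terms

It remains to show that distinct ordered blocks behave as independent variables. We use a variant of the translation that applies an unknown to a list of atoms [LV08, DGM10]. Only atoms that are actually bound above an occurrence become its arguments.

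Fix a context $\Theta$. Introduce a variable $\xi_w$ for each α-equivalence class of terms $w$ in $\Theta$. For a finite set $B$ of atoms define an ordinary λ-term $\langle t\rangle_B$, up to renaming of bound variables, by
$$\langle a\rangle_B=a,\qquad\langle tu\rangle_B=\langle t\rangle_B\langle u\rangle_B,\qquad\langle\mathsf{lam}(t)\rangle_B=\langle t\rangle_B,\qquad\langle[a]t\rangle_B=\lambda a.\langle t\rangle_{B\cup\{a\}},$$
$$\langle\pi\cdot X\rangle_B=\xi_{\pi\cdot(\lambda a_1\cdots\lambda a_n.X)}\,\pi(a_1)\cdots\pi(a_n).$$
Here $a_1<\dots<a_n$ are the atoms $a$ with $\pi(a)\in B$ and $a\#X\notin\Theta$.

**Lemma 4.7.** *If $\Theta\vdash t\leftrightarrow u$ in $\beta\eta_E^+$, then $\langle t\rangle_\varnothing=_E\langle u\rangle_\varnothing$.*

*Proof.* We establish three facts.

(i) If $\Theta\vdash a\#t$, then $\langle t\rangle_{B\cup\{a\}}=\langle t\rangle_B$, and $a$ is not free in this term. This follows by induction on $t$.

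(ii) If a permutation $\tau$ moves only atoms of $B$, then $\langle\tau\cdot t\rangle_B=\tau\cdot\langle t\rangle_B$, where $\tau$ fixes the variables $\xi_w$. Again use induction on $t$. In the case $\pi\cdot X$, the list $\bar a$ is the same for $\pi$ and $\tau\circ\pi$. Every atom of $B$ is fresh for $w\equiv\pi\cdot(\lambda\bar a.X)$, so $\xi_{\tau\cdot w}=\xi_w$ by Lemma 2.3(2).

(iii) If $\Theta\vdash t\approx_\alpha u$, then $\langle t\rangle_B=\langle u\rangle_B$ for all $B$. Use induction on the derivation. For $\pi\cdot X\approx_\alpha\pi'\cdot X$, the permutations agree on all atoms not declared fresh for $X$, so the heads and arguments agree. For $[a]t\approx_\alpha[b]u$ we have $b\#t$ and $a\#u$. With $B'=B\cup\{a,b\}$, facts (i) and (ii) give
$$\langle[a]t\rangle_B=\lambda a.\langle t\rangle_{B'}=\lambda b.(b\ a)\cdot\langle t\rangle_{B'}=\lambda b.\langle u\rangle_{B'}=\langle[b]u\rangle_B.$$

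Now take an instance of an axiom. An unknown with no freshness condition has the same set of abstracted atoms above each of its occurrences. For an unknown with a condition, these sets differ only by the atom declared fresh. By (i), all occurrences of a substituted term therefore receive the same translation, and the freshness conditions hold of that translation. So the two sides are $=_E$-equal for every $B$. Placing them in a position preserves this. ∎

**Theorem 4.8 (One atom suffices).** *The theories $\beta\eta_E$ and $\beta\eta_E^+$ derive the same equalities. If $s,t$ are λ-terms and $\Delta\vdash s=t$ is derivable, then:*

1. *its cost in $\beta\eta_E$ is at most $1$;*
2. *its cost in $\beta\eta_E^+$ is $0$, and it is provable by closed conversion with $\beta\eta_E^+$ in $\Delta$.*

*Proof.* Lemma 4.3 in setting (A) derives the two added axioms. Proposition 3.3 then gives the first claim.

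Suppose $\Delta,\Gamma\vdash s\leftrightarrow t$ with $\Gamma$ fresh. In either setting, Lemma 4.6 gives $s\leftrightarrow p(\bar w)$ and $t\leftrightarrow q(\bar w)$. We may take the $w_i$ pairwise α-inequivalent in $\Delta$. Put $\Theta=\Delta\cup\Gamma\cup\{c\#X\mid X\in\mathcal X\}$. By Strengthening the $w_i$ remain inequivalent in $\Theta$.

We have $\Theta\vdash p(\bar w)\leftrightarrow q(\bar w)$, so the translations of these terms are $=_E$-equal. An atom translates to itself. An ordered block $w\equiv\pi\cdot(\lambda\bar a.X)$ translates to $\lambda\pi(\bar a).\xi_w\pi(\bar a)$, which η-reduces to $\xi_w$. Thus the $w_i$ translate, up to η, to distinct variables, and so $p(\bar x)=_Eq(\bar x)$.

Lemma 4.3 now gives $s\leftrightarrow t$ in the chosen setting. The claim about closed conversion follows from Lemma 3.4(1). ∎

### 4.3 The atom is necessary

**Theorem 4.9 (Incompleteness).** *Suppose $=_E$ does not identify distinct variables. Then $\vdash\mathbf KYZ=Y$ is derivable in $\beta\eta_E$, but no chain of local steps and α-equivalences in the empty context proves it. In particular its cost is exactly $1$, and closed conversion with $\beta\eta_E$ does not prove it.*

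*Proof.* Theorem 4.8 gives derivability with cost at most $1$. For the rest we construct an invariant.

Let $|t|$ be the ordinary λ-term obtained from $t$ by replacing every $\pi\cdot X$ with $\mathbf K$, reading $[a]$ as $\lambda a$, and erasing $\mathsf{lam}$. Steps and α-equivalences in any context preserve $|t|$ up to $=_E$.

Take two variables $y,z$ that are not atoms. Let $\Lambda_y$ consist of the $=_E$-classes of ordinary λ-terms whose free variables are atoms or $y$, and define $\Lambda_z$ likewise. On $\Lambda_y\cup\Lambda_z$ define $m*m'$ to be the application $mm'$ if both lie in $\Lambda_y$ or both lie in $\Lambda_z$, and to be $z$ otherwise. Put
$$\mathrm{val}(a)=a,\qquad\mathrm{val}(\pi\cdot Y)=y,\qquad\mathrm{val}(\pi\cdot X)=z\quad(X\ne Y),$$
$$\mathrm{val}(tu)=\mathrm{val}(t)*\mathrm{val}(u),\qquad\mathrm{val}(\mathsf{lam}(t))=\mathrm{val}(t),\qquad\mathrm{val}([a]t)=|[a]t|.$$
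This is invariant under α-equivalence. We have $\mathbf Ky\notin\Lambda_z$ and $z\notin\Lambda_y$, since otherwise substituting one variable for the other would give $y=_Ez$. So $\mathrm{val}(\mathbf KYZ)=z$, whereas $\mathrm{val}(Y)=y$.

It remains to show that a local step preserves $\mathrm{val}$. Let it join $s$ and $t$, using a context $\Gamma$ whose atoms occur in neither. Call an occurrence of an unknown *exposed* if it lies under no abstraction. A term $u$ with no exposed unknown has $\mathrm{val}(u)=|u|\in\Lambda_y\cap\Lambda_z$.

Call a term *tame* if $\Gamma\nvdash a\#\pi\cdot X$ whenever $[a]u$ is a subterm and $\pi\cdot X$ is exposed in $u$. The terms $s$ and $t$ are tame, because $\pi^{-1}(a)$ is then one of their atoms. Tameness is invariant under permutations. It is also invariant under α-equivalence in $\Gamma$, by induction on derivations, since corresponding exposed occurrences in α-equivalent terms have the same fresh atoms. So both sides of the axiom instance used in the step are tame.

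If the instance lies under an abstraction, invariance of $|\cdot|$ suffices. Otherwise we compare the values of its two sides. In $(\beta_\epsilon)$, $(\beta_{\mathtt{lam}})$ and $(\eta)$, let $v$ be the term that is subject to a freshness condition. On one side of the axiom, the nearest abstraction above $v$ binds the atom required to be fresh for it. By tameness, $v$ has no exposed unknown.

For $(\beta_{\mathtt{lam}})$, $(\eta)$ and $E$, neither side then has an exposed unknown, and invariance of $|\cdot|$ applies again. For $(\beta_{\mathtt{app}})$, $(\beta_{\mathtt{var}})$ and $(\beta_\epsilon)$, let $m$ be the value of the argument of the redex. Both sides are built by $*$ from $m$ and elements of $\Lambda_y\cap\Lambda_z$. All these products are computed within one of $\Lambda_y$ and $\Lambda_z$, so the equation holds by ordinary β-conversion.

The claim about closed conversion follows from Lemma 3.4(2). ∎

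## 5 First-order logic has no computable bound

### 5.1 Theories of first-order logic

We use a two-sorted signature modelled on [GM08]. Individuals and formulas are given by
$$u::=a\mid\pi\cdot U\mid u[a\mapsto u],\qquad\phi::=\pi\cdot P\mid\bot\mid\phi\Rightarrow\phi\mid\forall a.\phi\mid u\doteq u\mid\phi[a\mapsto u].$$
Here $\forall a.\phi$ abbreviates $\mathsf{all}([a]\phi)$ and $t[a\mapsto u]$ abbreviates $\mathsf{sub}([a]t,u)$. The other connectives are defined as usual. In this section all axioms, substitutions and conversions respect the two sorts.

**Definition 5.1.** Allow ground terms to contain atomic formulas $S(b_1,\dots,b_r)$, for arbitrary predicate symbols $S$ and atoms $b_i$. Carrying out the explicit substitutions, avoiding capture, turns a ground term $t$ into a variable or an ordinary formula $\lfloor t\rfloor$.

A theory is **sound** if, for each axiom $\nabla\vdash l=r$ and each ground $\theta$ with $\vdash\nabla\theta$, the results $\lfloor l\theta\rfloor$ and $\lfloor r\theta\rfloor$ are the same variable or logically equivalent formulas.

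**Definition 5.2.** Reserve atoms $a_1,a_2,\dots$, leaving infinitely many others as variables. For an equality-free relational formula $\phi$, let $\phi^\sharp$ be obtained by replacing each $S(x_1,\dots,x_r)$ with
$$P_S[a_1\mapsto x_1]\cdots[a_r\mapsto x_r],$$
where $P_S$ is an unknown. Let $\Delta_\phi$ declare every variable of $\phi$ fresh for every such $P_S$. Write $J(\phi)$ for $\Delta_\phi\vdash\phi^\sharp=\bot$.

A theory is **adequate** if it derives $J(\phi)$ for every unsatisfiable sentence $\phi$ of this kind.

**Proposition 5.3.** *There is a finite, closed, sound and adequate theory.*

*Proof.* Take a finite equational basis for Boolean algebras in $\bot$ and $\Rightarrow$, and add the following axioms, with one copy for each sort of $X$:

$$
\begin{array}{rl}
\vdash&(\forall a.(P\Rightarrow P'))\Rightarrow((\forall a.P)\Rightarrow\forall a.P')=\top\\
\vdash&(\forall a.P)\Rightarrow P[a\mapsto U]=\top\\
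a\#P\vdash&\forall a.P=P\\
\vdash&a[a\mapsto U]=U\\
a\#X\vdash&X[a\mapsto U]=X\\
\vdash&(P\Rightarrow P')[a\mapsto U]=P[a\mapsto U]\Rightarrow P'[a\mapsto U]\\
b\#U\vdash&(\forall b.P)[a\mapsto U]=\forall b.(P[a\mapsto U])\\
b\#U\vdash&P[b\mapsto U'][a\mapsto U]=P[a\mapsto U][b\mapsto U'[a\mapsto U]]
\end{array}
$$

These are closed and sound by inspection.

If $\phi$ is unsatisfiable, then $\neg\phi$ has a proof by modus ponens and generalisation from tautologies and three quantifier schemas: distribution, instantiation and vacuous quantification [End01, Sections 2.4–2.5]. Extend $\Delta_\phi$ by declaring the additional variables of this proof fresh for each $P_S$.

In this context $x\#\psi^\sharp$ holds whenever $x$ is not free in $\psi$. The last five axioms give $\psi^\sharp[x\mapsto y]\leftrightarrow(\psi[y/x])^\sharp$ whenever $y$ is free for $x$, by induction on $\psi$. In the atomic case, the last axiom moves $[x\mapsto y]$ down to $P_S$, where it is vacuous.

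The Boolean and quantifier axioms now convert the translation of each axiom of the proof to $\top$. Both rules preserve this property. So $\neg\phi^\sharp\leftrightarrow\top$, and hence $\phi^\sharp\leftrightarrow\bot$. ∎

### 5.2 A semantics in coloured graphs

We adapt Monk's colourings [Mon69] and, as in [HHM02], interpret formulas in a semantics that respects proofs with few variables.

Fix $N,m\ge0$ and put $\kappa=N+1+m$. A **graph** is a finite set of nodes, each labelled by a natural number, with a colour in $\{0,\dots,N+m\}$ on each pair of distinct nodes and no monochromatic triangle. Labels may repeat. We write $G\subseteq H$ for induced subgraphs.

**Definition 5.4.** Define $G\models\phi$, for ordinary sentences with parameters in $G$, as follows.

- The *arithmetic* predicates $\mathit{Eq},\mathit{Zero},\mathit{Suc},\mathit{Add},\mathit{Mul}$ have their usual meaning on labels. The formula $x\doteq y$ means that $x$ and $y$ are the same node.
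- $R(x,y,i)$ holds when $x\ne y$ and the colour of $xy$ is the label of $i$.
- For $1\le j\le m$, $B_j(x,y)$ holds when $x\ne y$ and the colour of $xy$ is $N+j$.
- Other predicates are false, and the connectives are classical.
- Let $G_0$ be the subgraph on the parameters of $\forall x.\psi$. Then $G\models\forall x.\psi$ when $H\models\psi[w/x]$ for all graphs $H\supseteq G_0$ and all $w\in H$.

Truth is invariant under isomorphism and depends only on the subgraph on the parameters. Also, $G\models\forall x.\psi$ implies $H\models\psi[w/x]$ for every $H\supseteq G$ and $w\in H$.

**Lemma 5.5 (Extension).** *Suppose $|G|\le\kappa$. Then $G$ can be extended by a node with any given label. If $G\not\models\forall x.\psi$, there are $H\supseteq G$ and $w\in H$ with $|H|\le|G|+1$ and $H\not\models\psi[w/x]$.*

*Proof.* Suppose a subgraph $G_0\subseteq G$ has been extended by a node $w\notin G$. Colour the remaining edges from $w$ to $G$ one at a time, each with a colour not yet used at $w$. At most $\kappa-1$ colours are excluded each time. Every new triangle has two differently coloured edges at $w$, so the result is a graph.

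For the first claim take $G_0$ empty. For the second, let $G_0$ be the subgraph on the parameters and let $w$ be a counterexample given by Definition 5.4. If $w\in G_0$ take $H=G$. Otherwise apply the construction to a copy of $G_0\cup\{w\}$. ∎

An **instance** of a formula is obtained by substituting variables for its free variables and formulas for its predicate symbols, avoiding capture. The substituted formulas may have additional free variables.

**Lemma 5.6.** *For every valid formula $\chi$ there is a number $d$, independent of $N$ and $m$, with the following property. If $|G|+d\le\kappa$, then every instance of $\chi$ is true in $G$ under every assignment of nodes to its free variables.*

*Proof.* Read the free variables of $\chi$ as constants, and take a closed tableau for $\neg\chi$ with the reflexivity and replacement rules for equality [Fit96]. Let $d$ be the number of constants in it.

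Suppose an instance is false in $G$. Make the same substitution for predicate symbols throughout the tableau. We follow a branch, enlarging $G$ and assigning nodes to constants so that every formula on the branch is true.

The propositional rules and universal instantiation preserve truth. So do the equality rules, since equal constants name the same node. When a rule introduces a witness, Lemma 5.5 supplies it. Any other unassigned constant can name an arbitrary node, which we add if the graph is empty. At most $d$ nodes are added in all, so Lemma 5.5 always applies. We reach a closed branch of true formulas, which is impossible. ∎

Write $\phi\sim\psi$ if the two formulas have the same truth value in every graph under every assignment.

**Lemma 5.7.** *For every finite sound $\mathsf T$ there is a number $d$, independent of $N$ and $m$, with the following property. Suppose a conversion between formulas $s$ and $t$ consists of ground terms, and uses only atoms from a set $W$, including in its axiom instances and positions. If $|W|+d\le\kappa$, then $\lfloor s\rfloor\sim\lfloor t\rfloor$.*

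*Proof.* Instances of axioms between individuals do not change $\lfloor\cdot\rfloor$. Consider an axiom $\nabla\vdash l=r$ between formulas, with set of atoms $A$, and a ground $\theta$ with $\vdash\nabla\theta$.

Define $\theta_0(U)=\lfloor\theta(U)\rfloor$ and $\theta_0(P)=\hat P(\bar b)$. Here $\hat P$ is a new predicate symbol, and $\bar b$ lists the $b\in A$ with $b\#P\notin\nabla$. Then $\vdash\nabla\theta_0$, so the formula
$$\chi=(\lfloor l\theta_0\rfloor\Leftrightarrow\lfloor r\theta_0\rfloor)$$
is valid. The free variables of $\lfloor\theta(P)\rfloor$ other than $\bar b$ lie outside $A$, so $l$ and $r$ do not permute them, bind them or substitute for them. By induction on $l$ and $r$, substituting $\lfloor\theta(P)\rfloor$ for $\hat P(\bar b)$ in $\chi$ gives $\lfloor l\theta\rfloor\Leftrightarrow\lfloor r\theta\rfloor$.

Up to renaming there are finitely many formulas $\chi$. Let $d$ be the largest of their constants from Lemma 5.6. For each step of the conversion, $\lfloor\pi\cdot(l\theta)\rfloor\Leftrightarrow\lfloor\pi\cdot(r\theta)\rfloor$ is an instance of some $\chi$, with free variables in $W$. Its truth can be tested on graphs with at most $|W|$ nodes, so its two sides are related by $\sim$.

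Finally, $\sim$ is preserved by connectives and by substitution of variables. For formulas with free variables in $W$ it is also preserved by $\forall$. Indeed, on graphs $G$ with at most $\kappa$ nodes, Lemma 5.5 shows that $\forall x.\psi$ holds exactly when $\psi[w/x]$ holds for all nodes $w$ of all extensions of $G$. So every step preserves $\lfloor\cdot\rfloor$ up to $\sim$, as does α-equivalence. ∎

### 5.3 The lower bound

We need three facts about Robinson's arithmetic $\mathsf Q$ [HP93, Section I.1]. It proves every true $\Sigma_1$ sentence. It proves that distinct numerals are unequal. For each $N$ it proves that every $i\le\overline N$ is one of $\overline0,\dots,\overline N$.

Write arithmetic relationally, using the five arithmetic predicates with $\mathit{Eq}$ in place of equality. Let the sentence $\alpha$ say that $\mathit{Eq}$ is a congruence for these predicates and that the quotient is a model of $\mathsf Q$.

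Fix a partial computable function $h$ and a $\Sigma_1$ formula $\delta$ defining its graph in $\mathbb N$. Let $\mathit{Col}_n(i)$ be the relational form of
$$\forall y.(\delta(\overline n,y)\Rightarrow i\le y).$$
The numeral is described using two variables alternately. With a further unary predicate $D$, let $\sigma_n$ be the conjunction of $\alpha$ and the sentences

$$
\begin{array}{ll}
(1)&\forall x\exists y.\ \mathit{Eq}(x,y)\wedge D(y),\\
(2)&\forall x\forall y.\ D(x)\wedge D(y)\wedge\neg\mathit{Eq}(x,y)\Rightarrow\exists i.\bigl(\mathit{Col}_n(i)\wedge\forall j.(\mathit{Eq}(i,j)\Rightarrow R(x,y,j))\bigr),\\
(3)&\forall x\forall y\forall z\forall i.\ \neg\bigl(R(x,y,i)\wedge R(y,z,i)\wedge R(x,z,i)\bigr).
\end{array}
$$

The sentence $\sigma_n$ has size $O(n)$ and at most $v$ variables, where $v$ does not depend on $n$.

There is one obstacle to using Lemma 5.7. A conversion of low cost may still mention any number of atoms, provided it does not declare them fresh. We turn each such atom into a parameter that brings one extra colour, and forbids that colour inside $D$. This plays the role of the passage from finite to infinite dimension in [HS14]. Let $\sigma_n^m$ be obtained from $\sigma_n$ by replacing $D(x)$ with
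$$B_1(x,p_1)\wedge\dots\wedge B_m(x,p_m),$$
where $p_1,\dots,p_m$ are new free variables. For $m=0$ this conjunction is $\top$.

**Lemma 5.8.** *Suppose $h(n)=N$. Then $\sigma_n$ is unsatisfiable. If $N+1\ge v$, then for every $m$ the formula $\sigma_n^m$ is true in some graph under some assignment.*

*Proof.* Suppose $\sigma_n$ has an ordinary model. By the facts about $\mathsf Q$, there are infinitely many $\mathit{Eq}$-classes, and at most $N+1$ of them meet $\mathit{Col}_n$. By (1), choose pairwise inequivalent $x_0,x_1,\dots$ in $D$. For $k<l$, sentence (2) gives one of those finitely many classes such that $R(x_k,x_l,j)$ holds for all $j$ in it. Ramsey's theorem gives a triangle whose three pairs have the same class, contradicting (3).

For the second claim, let $G$ have nodes $p_1,\dots,p_m$, with arbitrary labels, and give $p_jp_k$ the colour $N+\min(j,k)$. No triangle is monochromatic.

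An arithmetic formula with at most $v$ variables is true of some nodes exactly when it is true of their labels in $\mathbb N$. This follows by induction, using $v\le\kappa$ and the first part of Lemma 5.5 for quantifiers. So $\alpha$ holds, and $\mathit{Col}_n$ holds of the nodes with label at most $N$.

For (1), given $x$, add to $G\cup\{x\}$ a node $y$ with the same label. Give $yp_j$ the colour $N+j$, and give $yx$ the colour $0$ if $x\notin G$. The edges at $y$ have distinct colours, so this is a graph.

For (2), let $x,y$ satisfy the premise. They are distinct. The colour of $xy$ is not $N+j$ for any $j\ge1$, since $x,y,p_j$ would then be monochromatic. So it is at most $N$. A node with that label, added to the graph on $x,y$, is the required witness.

Sentence (3) holds by the definition of a graph. ∎

**Theorem 5.9 (No computable bound).** *Let $\mathsf T$ be a finite, sound and adequate theory in the signature of Subsection 5.1, and let $h$ be partial computable. There is a constant $e$ such that, whenever $h(n)$ is defined, the equality $J(\sigma_n)$, of size $O(n)$, is derivable and*
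$$\mathrm{cost}_{\mathsf T}(J(\sigma_n))\ge h(n)-e.$$
*Consequently $F_{\mathsf T}$ eventually exceeds every total computable function, and every upper bound on $F_{\mathsf T}$ computes the halting problem.*

*Proof.* Let $N=h(n)$. Derivability follows from Lemma 5.8 and adequacy.

Take a conversion $\Delta_{\sigma_n},\Gamma\vdash\sigma_n^\sharp\leftrightarrow\bot$, where $\Gamma$ is fresh and has $k$ atoms. Let $W$ consist of all atoms in its context, its terms and the data of its steps. Let $p_1,\dots,p_m$ be the atoms of $W$ that occur in neither $\Gamma$ nor $J(\sigma_n)$. The atoms of $J(\sigma_n)$ are the variables of $\sigma_n$ and $a_1,a_2,a_3$, so
$$|W|\le m+k+v+3.$$

Define a ground substitution $\rho$ by
$$\rho(P_D)=B_1(a_1,p_1)\wedge\dots\wedge B_m(a_1,p_m),\qquad\rho(P_S)=S(a_1,\dots,a_r)$$
for the other predicates $S$ of $\sigma_n$. Send all remaining formula unknowns involved to $\bot$, and all individual unknowns to $a_1$. No atom of $\Delta_{\sigma_n},\Gamma$ occurs in the image of $\rho$, so $\rho$ satisfies this context. By Weakening we obtain a ground conversion, with atoms in $W$, whose ends evaluate to $\sigma_n^m$ and $\bot$.

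Let $d$ be given by Lemma 5.7, and suppose $k+v+3+d\le N+1$. Then $|W|+d\le N+1+m=\kappa$, so $\sigma_n^m\sim\bot$. This contradicts Lemma 5.8. Hence $k\ge N-(v+d+1)$.

Now let $g$ be total computable and, without loss of generality, nondecreasing. Take $h(n)=g(n^2)+n$, and choose $L$ such that $J(\sigma_n)$ has size at most $Ln$ for $n\ge1$. For all large $\ell$, the number $n=\lfloor\ell/L\rfloor$ satisfies $n^2\ge\ell$ and $n>e$. So $F_{\mathsf T}(\ell)\ge g(n^2)+n-e>g(\ell)$.

Finally, let $h(n)$ be the running time of the $n$th Turing machine on empty input. An upper bound on $F_{\mathsf T}$ then bounds this time whenever it is finite, and so decides halting. ∎

**Corollary 5.10.** *Let $\mathsf T$ be as in Theorem 5.9 and closed. Closed conversion is incomplete for its derivable equalities. It remains incomplete if the context is first extended by a number of fresh atoms given by any total computable function of the equality.*

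*Proof.* Suppose $f(J)$ atoms always suffice, with $f$ total computable. By Lemma 3.4(3), the cost of $J$ is at most $f(J)$ plus a constant. Applying this to $J(\sigma_n)$, with $h$ the running-time function, gives a computable bound on halting times. ∎

**Corollary 5.11.** *Consider a Hilbert system whose rules are modus ponens and generalisation, and whose axioms are tautologies or instances of finitely many valid formulas. For each partial computable $h$ there is a constant $e$ such that, whenever $h(n)$ is defined, every proof of the valid sentence $\neg\sigma_n$ uses at least $h(n)-e$ variables.*

*Proof.* Take $N=h(n)$ and $m=0$, and substitute $\top$ for $D$ throughout a proof with $k$ variables. Let $d$ be the largest constant given by Lemma 5.6 for the finitely many formulas. Suppose $k+v+d\le N+1$. Then every axiom of the proof is true in every graph under every assignment, and both rules preserve this property. So $\neg\sigma_n^0$ is true, contradicting Lemma 5.8. ∎

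For a fixed $h$, the sentences $\sigma_n$ have a bounded number of variables and seven predicate symbols. The sentences of [HHM02] are more economical, with three variables and one binary relation. What Corollary 5.11 adds is the rate of growth.

## 6 Conclusions

Closedness makes a single rewrite step efficient, but it does not limit the number of fresh atoms that a whole proof must keep available. For equalities between λ-terms, one atom is enough, and a finite change of axioms removes it. For first-order logic in the signature above, no finite sound and adequate choice of axioms gives even a computable bound. A complete prover for such a theory has to generate atoms as it goes, or start from an infinite supply, as permissive nominal terms do [DGM10].

Two questions remain open here. The proof of Theorem 4.8 uses $(\eta)$ to decompose abstractions, and we do not know the worst-case cost for the four β-axioms alone. Theorem 5.9 fixes the signature, and does not address conservative extensions by auxiliary term-formers.
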